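\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tail}{\bar{\Phi}}

\begin{document}
\title{Action Candidate Based Selection Is Nearly Instance Optimal at Every Communication Budget under Independent Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Action candidate based clipped Double Q-learning lets one critic shortlist $K$ of $N$ actions and lets a second critic choose among them. Its theory describes how $K$ moves the bias of the value estimate. It leaves open how good the chosen action is and how $K$ should be set. We study both questions for the selection step at a single state.
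First, for i.i.d.\ errors with a positive continuous density and a log-concave hazard rate, we prove that every $K$ yields an action whose true value stochastically dominates that of the greedy action, whatever the means.
Our main result concerns $M$ critics with independent Gaussian errors of common variance $\sigma^2$. We analyze two adaptive candidate rules whose only parameter is a cap $K$. For every mean vector and every $\lambda\in(0,1]$, their regret exceeds that of any interactive $C$-bit protocol run at noise level $(1+\lambda)\sigma$ by at most $O(\sigma\lambda^{-1}\sqrt{M+\ln(1+C/K)})$. This holds even if the protocol knows the means up to relabeling, and the constant does not depend on $N$.
Moreover, the least worst-case regret with $C\ge M\lceil\log_2N\rceil$ bits is $\sigma\sqrt{2\max\{\ln(N/C),(\ln N)/M\}}$ up to $O(\sigma\sqrt{M+\ln\ln N})$, and action candidates attain it.
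Finally, without a cap, the rules match greedy selection on the pooled data in the same sense when independent critics share an arbitrary Gaussian covariance across actions.
\end{abstract}

\section{Introduction}
Q-learning \cite{watkins} selects and evaluates an action with the same noisy estimates, and therefore overestimates its value. Double Q-learning \cite{hasselt} gives the two jobs to separate critics. When the critics are independent and unbiased, the resulting underestimation equals the regret of the selected action, which was chosen from half of the data. Clipped Double Q-learning \cite{fujimoto} and Maxmin Q-learning \cite{lan} control the bias by taking a minimum over critics.

Jiang, Xie and Yang \cite{jiang} let both critics take part in the selection. One critic nominates its $K$ best actions, and the other chooses among these candidates. Candidate sets also appear in the recent method of \cite{li}. Jiang et al.\ prove that their value estimate is monotone in $K$ in expectation. They propose to adapt $K$ to the range of the estimates, through a sensitivity constant that is tuned or taken from a running average. Three questions remain. Is the chosen action better than the greedy one? How many candidates are needed? Could another form of interaction between the critics do better?

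Parts of these questions have been studied outside reinforcement learning. Donahue, Gollapudi and Kollias \cite{donahue} consider the same mechanism for an algorithm that shortlists items for a human. They prove a strict benefit in the Mallows model and observe one experimentally in random utility models. Kleinberg and Raghavan \cite{kleinberg} prove a truncation inequality for two Gaussian scores. Up to reflection, it is the two-action Gaussian case of the inequality behind our Theorem~\ref{thm:dom}. Reading ranked lists until they intersect is the first phase of Fagin's algorithm \cite{fagin}, and is also known as fallback bargaining \cite{brams}. Fagin showed that the depth is of order $N^{1-1/M}$ for $M$ independent uniformly random lists. Instance optimality was introduced in \cite{fln}, for the cost of maximizing a given aggregate of scores.

When all Gaussian observations can be pooled, choosing the largest average is the best label-invariant rule \cite{bahadur}. Under limited communication, worst-case lower bounds for finding a hidden coordinate and for sparse mean estimation are given in \cite{shamir,braverman}. Algorithms that exchange top lists are analyzed in \cite{amiraz}. We know of no earlier bound for this selection problem that holds for each mean vector and has the sharp leading constant.

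In this paper, we show that under independent Gaussian errors, action candidates are essentially the best way for critics to interact, on every instance and at every budget. The proof turns the behavior of the candidate rule on an instance into a lower bound for all protocols on that instance. One ingredient is the Hellinger cut-and-paste argument of \cite{bjks}, which was used for distributed estimation in \cite{braverman}.

Section~\ref{sec:back} fixes the model. Section~\ref{sec:main} states the results for independent errors, and Section~\ref{sec:corr} treats errors that are correlated across actions. Section~\ref{sec:ex} gives examples that delimit the results. The theorems are proved in the appendices. Our contributions are the following.
\begin{itemize}
\item For i.i.d.\ errors with a log-concave hazard rate, every candidate number is at least as good as greedy selection (Theorem~\ref{thm:dom}). For equally accurate Gaussian critics, this proves the strict benefit observed in \cite{donahue}, for all nonconstant mean vectors and all $1<K<N$.
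\item For i.i.d.\ Gaussian errors, adaptive action candidates match every interactive protocol of comparable length on every instance, up to a small change of the noise level and an additive term (Theorem~\ref{thm:main}).
\item In the same model, we determine the trade-off between communication and worst-case regret with its leading constant. Two critics need $N^{1/2+o(1)}$ candidates to match pooling (Theorem~\ref{thm:front}).
\item Without a cap, the comparison with pooling extends to any Gaussian covariance shared by independent critics (Theorem~\ref{thm:corr}).
\end{itemize}

\section{Background}\label{sec:back}
\subsection{Critics and Regret}
Consider one state with $N\ge3$ actions. Their true values are $\mu=(\mu_1,\dots,\mu_N)$, and $\mu^*=\max_i\mu_i$. There are $M\ge2$ critics. Unless stated otherwise, critic $l$ holds the estimates
\begin{equation}\label{eq:model}
X^l_i=\mu_i+\sigma\xi^l_i,\qquad \xi^l_i\ \text{i.i.d. }\mathcal N(0,1).
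\end{equation}
These are the sample means obtained by dividing Gaussian rewards of a common variance evenly among actions and critics. We write $X_i=(X_i^1,\dots,X_i^M)$ and $\bar X_i=\frac1M\sum_lX_i^l$. The \emph{pooled greedy action} maximizes $\bar X_i$. Let $R^l(i)$ be the rank of action $i$ under critic $l$, where rank $1$ is best and ties are broken by index.

The regret of a selected action $a$ at noise level $\sigma$ is
\[
\Reg_\sigma(a)=\mu^*-\E_\sigma[\mu_a].
\]
If $a$ is evaluated by an unbiased estimate that is independent of the selection, the bias for $\mu^*$ is exactly $-\Reg_\sigma(a)$. Our results therefore also describe the underestimation of all such decoupled estimators. Throughout, $c$ denotes an absolute constant that may change between statements.

\subsection{Protocols between Critics}
In a \emph{$C$-bit protocol}, the critics write at most $C$ bits in total on a common board, in any number of rounds. The board and shared randomness determine who writes next, when to stop, and which action is output. Each bit may depend on the writer's own estimates, the board, and shared or private randomness. An \emph{unrestricted rule} is any randomized function of all the estimates. We use $\Pi$ both for a protocol or rule and for the action it outputs.

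A competitor $\Pi$ may be designed with full knowledge of $\mu$ and $\sigma$. To keep the problem meaningful, the actions are presented in a hidden, uniformly random order, which is the same for all critics. This has no effect on a rule that treats labels symmetrically.

\section{Selecting an Action of Maximum Expected Value}\label{sec:main}
\subsection{Revisiting the Action Candidate Mechanism}
The candidate set and the selected action of \cite{jiang} are
\[
\cM_K=\{i: R^1(i)\le K\},\qquad a^*_K=\arg\max_{i\in\cM_K}X^2_i .
\]
The actions $a_1^*$ and $a_N^*$ are the greedy actions of the two critics, and they have the same law. The first result compares every other $K$ with these endpoints. Recall that a density $f$ with distribution function $F$ has hazard rate $h=f/(1-F)$.

\begin{theorem}\label{thm:dom}
Let the errors $X^l_i-\mu_i$ be i.i.d.\ with a positive continuous density on $\mathbb R$ for which $\ln h$ is concave. Then for every $\mu$, every $K$ and every $m\in\mathbb R$,
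\[
P(\mu_{a_K^*}>m)\ge P(\mu_{a_1^*}>m).
\]
The inequality is strict if $\ln h$ is strictly concave, $1<K<N$ and $\min_i\mu_i\le m<\mu^*$.
\end{theorem}

The proof is in Appendix~\ref{app:dom}. Strict concavity holds for three standard error laws. For a standard Gaussian $Z$, $(\ln h)''(x)=-\operatorname{Var}(Z\mid Z>x)<0$. For the logistic law, $h(x)=1/(1+e^{-x})$. For the Gumbel law, $1/h(x)=\sum_{k\ge0}e^{-kx}/(k+1)!$ is strictly log-convex. In these cases, unless all means are equal, every intermediate $K$ strictly lowers the regret and strictly raises the probability of choosing a best action.

\subsection{Adaptive Action Candidate Based Selection}
The best candidate number depends on how many actions are in contention. We therefore treat $K$ as a cap and let the data decide how much of $\cM_K$ to use. We consider two rules:
\begin{align}
\text{rank rule:}\quad&\hat a_K=\arg\min_{i\in\cM_K}\ \max_{l}R^l(i),\label{eq:rank}\\
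\text{clipped rule:}\quad&\hat a_K=\arg\max_{i\in\cM_K}\ \min_{l}X^l_i .\label{eq:clip}
\end{align}
Ties are broken in favor of the smaller $R^2(i)$. For $K=N$, rule \eqref{eq:rank} is fallback bargaining \cite{brams} and rule \eqref{eq:clip} is the Maxmin selection of \cite{lan}. Every statement about $\hat a_K$ below holds for both rules.

The rank rule is unchanged if each critic distorts its estimates by its own increasing map. It is a protocol of $MK\lceil\log_2N\rceil$ bits: the first critic lists its candidates in order, and the others report their ranks of these candidates. The clipped rule has a different advantage, since critics $2,\dots,M$ are evaluated on only $K$ actions.

\begin{property}
Let $M=2$, and let $\hat K$ be the least $k$ for which the two top-$k$ lists intersect. The rank rule outputs $a^*_{\min\{K,\hat K\}}$. The clipped rule almost surely outputs $a_k^*$ with $k=R^1(\hat a_K)$.
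\end{property}

Indeed, if $\hat K\le K$, the minimizers in \eqref{eq:rank} form the intersection of the two top-$\hat K$ lists, and the tie-break selects $a^*_{\hat K}$. If $\hat K>K$, every candidate has $R^2(i)>K\ge R^1(i)$, so the minimizer is $a_K^*$. For \eqref{eq:clip}, an action that beat $\hat a_K$ under both critics would be a candidate with a larger minimum. Thus both rules are the mechanism of \cite{jiang} with a data-dependent candidate number.

\begin{theorem}\label{thm:main}
Assume model \eqref{eq:model}. For every $\mu\in\mathbb R^N$, $1\le K\le N$ and $\delta\in(0,1/2]$, there is a level $g$ such that
\[
P_\sigma\big(\mu_{\hat a_K}<g\big)\le\delta
\]
and, for every $\lambda\in(0,1]$, every $C$ and every $C$-bit protocol $\Pi$,
\[
P_{(1+\lambda)\sigma}\left(\mu_\Pi>g+\frac{c\sigma}{\lambda}\sqrt{M+\ln\frac{1+C/K}{\delta}}\right)\le\delta .
\]
Consequently,
\begin{equation}\label{eq:oracle}
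\Reg_\sigma(\hat a_K)\le\Reg_{(1+\lambda)\sigma}(\Pi)+\frac{c\sigma}{\lambda}\sqrt{M+\ln(1+C/K)} .
\end{equation}
If $K=N$, these bounds hold for every unrestricted rule $\Pi$, with $C/K$ replaced by $0$.
\end{theorem}

To read the theorem, fix $M$, give $\Pi$ as many bits as the rank rule uses, and take $\lambda=(\ln N)^{-1/4}$. The two noise levels then correspond to sample sizes whose ratio tends to one. The additive term is $\sigma(\ln N)^{1/4+o(1)}$, whereas regrets range up to order $\sigma\sqrt{\ln N}$. On that scale, a competitor gains nothing from numerical values, repeated interaction or knowledge of the means. The theorem is not informative about differences of order $\sigma$.

The proof is in Appendix~\ref{app:main}, and its idea is as follows. Suppose that the candidate rule sometimes returns a poor action. Then there is a point $z\in\mathbb R^M$ that the estimates of poor actions can reach and that no action is likely to exceed by much. If the cap binds, poor actions also fill the candidate list. A good action whose estimates have a smaller sum than $z$ is hidden among the poor ones, even from an unrestricted rule. A good action with a larger sum is unlikely to look exceptional to any single critic, so locating it takes many more than $K$ bits.

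\subsection{Discussion on the Number of Candidates}
The same argument gives the worst-case price of a short candidate list. For $s\ge1$, define
\[
\rho(s)=\sqrt{2\max\left\{\ln\frac Ns,\ \frac{\ln N}{M}\right\}} .
\]

\begin{theorem}\label{thm:front}
Assume model \eqref{eq:model}.
\begin{enumerate}
\item For every $\mu$ and $K$, $\Reg_\sigma(\hat a_K)\le\sigma\rho(K)+c\sigma\sqrt{\ln M}$.
\item For every $C\ge1$, there is a $\mu$ on which every $C$-bit protocol has regret at least $\sigma\rho(C)-c\sigma\sqrt{M+\ln\ln N}$.
\item For every $\mu$ and $K$, $P(\hat a_K\ne\hat a_N)\le\exp\big(-(K/2)^M/N^{M-1}\big)+Me^{-K/6}$.
\end{enumerate}
In particular, for $C\ge M\lceil\log_2N\rceil$, the least worst-case regret of a $C$-bit protocol is $\sigma\rho(C)+O(\sigma\sqrt{M+\ln\ln N})$, and the rank rule attains it.
\end{theorem}

The proof is in Appendix~\ref{app:rest}. For two critics and $N^\alpha$ bits with fixed $\alpha>0$, the optimal worst-case regret is
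\[
(1+o(1))\,\sigma\sqrt{2\max\{1-\alpha,1/2\}\ln N}.
\]
It falls from the regret of one critic to that of the pooled data as $\alpha$ rises to $1/2$. By part 3, which extends Fagin's depth bound to arbitrary means, a cap of $2\sqrt N\ln N$ rarely matters on any instance. By part 2, no protocol with $N^{1/2-\epsilon}$ bits matches pooling. The exponent is the same as for set disjointness under product distributions \cite{bfs}.

\section{Action Candidates for Correlated Errors and Continuous Actions}\label{sec:corr}
With function approximation, a critic makes similar errors at nearby actions. We now allow arbitrary Gaussian dependence across actions.

\begin{theorem}\label{thm:corr}
Let $X^l=\mu+\zeta^l$, where $\zeta^1,\dots,\zeta^M$ are i.i.d.\ centered Gaussian vectors with any covariance and with coordinate variances at most $\sigma^2$. For $\delta\in(0,1/2]$, with probability at least $1-\delta$,
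\begin{equation}\label{eq:near}
\min_lX^l_{\hat a_N}\ge\max_i\bar X_i-5\sigma\sqrt{2\ln(16M/\delta)} .
\end{equation}
Moreover, let $\bar a_\lambda$ be the pooled greedy action when all errors are multiplied by $1+\lambda$, where $\lambda\in(0,1]$. Then
\[
\E[\mu_{\hat a_N}]\ge\E[\mu_{\bar a_\lambda}]-\frac{c\sigma}{\lambda}\sqrt{\ln M}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rest}. Neither bound depends on $N$. The theorem therefore applies to an arbitrarily fine grid in a continuous action space, or to any finite set of actions drawn independently of the errors. It does not cover proposals from an actor that was fitted to the same errors.

Inequality \eqref{eq:near} also has a consequence for value estimation. The estimator of \cite{jiang} is $\min\{X^1_a,\max_i\bar X_i\}$ at the selected action $a$. At $a=\hat a_N$ with $M=2$, its expectation is within $O(\sigma)$ of that of the single estimator $\max_i\bar X_i$. So the candidate number that gives these good decisions leaves nearly all of a large overestimation in place. An independent evaluation of the chosen action removes the overestimation.

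\section{Examples}\label{sec:ex}
The following examples have $M=2$.

\textbf{A log-concave density is not enough for Theorem~\ref{thm:dom}.}
Let the errors be uniform on $[0,1]$ and let $\mu=(\epsilon,0,\dots,0)$. For $K<N$, the first action is a candidate with probability $K/N+\epsilon+O(\epsilon^2)$. Hence $a_1^*$ finds it with probability $1/N+\epsilon+O(\epsilon^2)$, and $a_2^*$ finds it with probability
\[
(2/N+\epsilon)(1/2+\epsilon)+O(\epsilon^2)=1/N+(1/2+2/N)\epsilon+O(\epsilon^2).
\]
For $N\ge5$ and small $\epsilon$, two candidates are worse than one.

\textbf{Fixed and range-based numbers do not satisfy Theorem~\ref{thm:main}.}
Let $K=\lceil\sqrt N\rceil$. Give one action the mean $1.2\sigma\sqrt{\ln K}$, give $K-1$ actions the mean $0$, and let the other means tend to $-\infty$. Then $a_K^*$ is the greedy action of the second critic. The range-based rule of \cite{jiang}, with any fixed sensitivity constant, keeps a single candidate and is also greedy. The largest of $K-1$ errors is $(\sqrt2+o(1))\sigma\sqrt{\ln K}$, so both have regret $(1.2+o(1))\sigma\sqrt{\ln K}$. In contrast, pooled greedy selection at noise level $1.1\sigma$ has vanishing regret, and $\hat a_K=\hat a_N$. By Theorem~\ref{thm:main}, $\hat a_K$ has regret $O(\sigma)$, even at noise level $1.05\sigma$.

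\textbf{The factor $1/\lambda$ is needed for these rules.}
Let $\sigma=1$, $K=N$ and $\mu=(\sqrt{\ln N},0,\dots,0)$. Fix $\epsilon>0$. With probability tending to one, some zero-mean action has both estimates above $\sqrt{\ln N}-\epsilon/2$, and each list has more entries above $\sqrt{\ln N}-\epsilon$ than either list has above $\sqrt{\ln N}-\epsilon/2$. Both rules then miss the best action unless both of its errors exceed $-\epsilon$. Their success probability is thus at most $1/4+o(1)$. For $\lambda=0.1/\sqrt{\ln N}$, pooled greedy selection at noise level $1+\lambda$ succeeds with probability tending to $P(\mathcal N(0,1/2)>0.1)>0.44$. The regrets differ by order $1/\lambda$.

\section{Conclusion}
The action candidate mechanism was introduced to tune a bias, and we have shown that it also improves the decision. Under i.i.d.\ errors with a log-concave hazard rate, it is never worse than greedy selection. Under i.i.d.\ Gaussian errors, its adaptive versions are nearly instance optimal among all interactive protocols, and about $N^{1-1/M}$ candidates recover the value of pooling. These results concern one selection step with independent critics. Extending them to the dependent errors produced by bootstrapping remains open.

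\appendices
\section{Proof of Theorem~\ref{thm:dom}}\label{app:dom}
For $K=N$ there is equality by symmetry, so let $K<N$. Fix a set $S$ of size $K$. Condition on $(X^1_j)_{j\notin S}$, with maximum $t$, and on $\cM_K=S$. Then the $X_i^1$, $i\in S$, are independent, and each has its original law conditioned to exceed $t$. The $X_i^2$, $i\in S$, have the same description with $t=-\infty$. The actions $a_1^*$ and $a_K^*$ are the maximizers of these two families.

Let $\Lambda=-\ln(1-F)$, with $\Lambda(-\infty)=0$. For $s\in\{t,-\infty\}$, the map
\[
x\mapsto\Lambda(x-m)-\Lambda(s-m)
\]
is an increasing bijection from $(s,\infty)$ to $(0,\infty)$. Its inverse $x_s(y)$ satisfies $x_s'(y)=1/h(x_s(y)-m)$ and $x_t(y)>x_{-\infty}(y)$. Apply this map to the family with threshold $s$, and call the results $Y_i^s$. The maximizer does not change, and $Y_i^s$ has hazard rate
\[
y\mapsto\frac{h(x_s(y)-\mu_i)}{h(x_s(y)-m)},\qquad y>0 .
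\]
Since $\ln h$ is concave, $h(x-\mu_i)/h(x-m)$ is nondecreasing in $x$ if $\mu_i>m$, and nonincreasing if $\mu_i\le m$. Thus $Y_i^{-\infty}$ is stochastically at least $Y_i^t$ if $\mu_i>m$, and stochastically at most $Y_i^t$ otherwise.

The event that the maximizer has mean above $m$ is increasing in the variables of the first kind and decreasing in those of the second kind. By independence, it is at least as likely for $s=-\infty$ as for $s=t$. Averaging over the conditioning proves the inequality.

Under the additional hypotheses, $S$ contains actions of both kinds with positive probability. For such $S$, the two distribution functions of the maximum over the first kind are strictly ordered at every $y>0$. The maximum over the second kind is independent of it and takes values in $(0,\infty)$. The comparison is therefore strict.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
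By scaling, let $\sigma=1$. Write $\varphi$ and $\varphi_M$ for the standard Gaussian densities on $\mathbb R$ and $\mathbb R^M$, $\tail$ for the Gaussian upper tail, and $\one$ for the all-ones vector. Inequalities and positive parts of vectors are coordinatewise. We use
\begin{equation}\label{eq:tail}
\tail(s)\le e^{-s_+^2/2}\le\sqrt{2\pi}\,\tail(s-1).
\end{equation}
The second bound follows from $\tail(s-1)\ge\varphi(s)$ for $s\ge1$ and $\tail(s-1)\ge1/2$ otherwise.

We also use Gaussian concentration and the Gaussian Poincar\'e inequality \cite{blm}. Let $V$ be a function of a Gaussian vector with coordinate variances at most $1$, and suppose that it is $1$-Lipschitz in the maximum norm. Then, for $u\ge0$,
\begin{equation}\label{eq:conc}
P\big(\pm(V-\E V)\ge u\big)\le e^{-u^2/2},\qquad\operatorname{Var}V\le1 .
\end{equation}
For a point $z=(\tau,y,\dots,y)\in\mathbb R^M$, put
\[
\omega_z(\nu)=\tail(\tau-\nu)\,\tail(y-\nu)^{M-1}.
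\]
This is the probability that the estimates of an action with mean $\nu$ exceed $z$. It is increasing in $\nu$.

\subsection{What a Short Protocol Can Select}
\begin{lemma}\label{lem:info}
Consider a $C$-bit protocol whose input has $n$ positions, and a probability density $q$ on $\mathbb R$. The protocol need not output one of these positions. Place $x\in\mathbb R^M$ at a uniformly random position and draw all other estimates independently from $q$. Let $p(x)$ be the probability that the position of $x$ is output. There are functions $u_l\ge0$ such that
\[
p(x)\le\sum_{l=1}^Mu_l(x_l)\ \text{ for all }x,\qquad\sum_{l=1}^M\int u_l\,q\le\frac{(M+1)(C+1)}{n}.
\]
\end{lemma}
\begin{proof}
The conclusion is preserved by averaging, so we may fix all of the protocol's randomness. Fix a position $j$. For $U\subseteq\{1,\dots,M\}$, let $P_U$ be the law of the final board when $X_j^l=x_l$ for $l\in U$ and all other estimates are independent with density $q$.

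The inputs that lead to a given board form a product set over the critics. Hence $P_UP_{U'}=P_{U\cup U'}P_\emptyset$ pointwise for disjoint $U,U'$. Let $d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Since $d(P,P')^2=2-2\sum\sqrt{PP'}$,
\[
d(P_{U\cup U'},P_\emptyset)=d(P_U,P_{U'})\le d(P_U,P_\emptyset)+d(P_{U'},P_\emptyset).
\]
Write $d_{jl}(x_l)=d(P_{\{l\}},P_\emptyset)$. By induction, $d(P_{\{1,\dots,M\}},P_\emptyset)\le\sum_ld_{jl}(x_l)$. Restrict the norm to the boards with output $j$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:paste}
P_{\{1,\dots,M\}}(\Pi=j)\le(M+1)\Big(P_\emptyset(\Pi=j)+\sum_ld_{jl}(x_l)^2\Big).
\end{equation}
Now $d^2$ is at most the Kullback--Leibler divergence, so $\int d_{jl}^2\,q\le I(\text{board};X_j^l)$, computed with all estimates drawn from $q$. These estimates are independent. The sum of the informations over $j$ and $l$ is therefore at most the entropy of the board, which is at most $C\ln2$. Also $\sum_jP_\emptyset(\Pi=j)\le1$. Average \eqref{eq:paste} over $j$ and include the constant term in $u_1$.
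\end{proof}

The next lemma lets actions with nearby means play the role of identically distributed ones.

\begin{lemma}\label{lem:hide}
Let the means be $\nu_1,\dots,\nu_N$. Let $J$ be a set of $n\ge1$ actions with means in $[m-1,m]$, let $i\notin J$, and put $p(x)=P(\Pi=i\mid X_i=x)$. Define
\[
\Psi_m(x)=\min_{r\in\{m-1,m\}}\varphi_M(x-r\one),\qquad\psi_m(s)=\min_{r\in\{m-1,m\}}\varphi(s-r).
\]
(a) For every unrestricted rule, $\int p\,\Psi_m\le1/n$.

\noindent(b) For every $C$-bit protocol, there are $u_l\ge0$ with $p(x)\le\sum_lu_l(x_l)$ and $\sum_l\int u_l\,\psi_m\le2^M(M+1)(C+1)/n$.
\end{lemma}
\begin{proof}
(a) A Gaussian density is log-concave in its mean, so each $X_j$, $j\in J$, has density at least $\Psi_m$. Let $\kappa=\int\Psi_m$. We can generate these vectors by declaring each $j\in J$ \emph{blank} independently with probability $\kappa$, drawing blank vectors from $\Psi_m/\kappa$, and drawing the others from their residual laws.

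Condition on the set of blank actions, and on the positions and estimates of all non-blank actions other than $i$. If there are $n'$ blank actions, the position of $i$ is uniform among the $n'+1$ remaining positions. If $X_i$ is also drawn from $\Psi_m/\kappa$, this position is independent of the input, so $i$ is selected with probability at most $1/(n'+1)$. Since $n'$ is binomial, $\E[1/(n'+1)]\le1/(n\kappa)$. This proves (a).

(b) Let $\kappa_1=\int\psi_m=2\tail(1/2)>1/2$. Repeat the construction with the lower bound $\prod_l\psi_m(x_l)$ in place of $\Psi_m$. An action is now blank with probability $\kappa_1^M$, and its estimates are then i.i.d.\ with density $q=\psi_m/\kappa_1$. After the same conditioning, Lemma~\ref{lem:info} applies to the $n'+1$ remaining positions. Averaging its functions gives $\sum_l\int u_l\,q\le(M+1)(C+1)/(n\kappa_1^M)$, which implies (b).
\end{proof}

\subsection{A Certificate against All Protocols}
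\begin{lemma}\label{lem:cert}
Let the means be $\nu_1,\dots,\nu_N$. Let $z=(\tau,y,\dots,y)$ with $y\le\tau$, and let $b\in\mathbb R$, $\theta\in(0,1]$ and $K\ge1$. Suppose that
\begin{align}
&\sum_{j:\,\nu_j\le b}\omega_z(\nu_j)\ge\theta,\label{eq:rival}\\
&y=\tau\quad\text{or}\quad\sum_{j:\,\nu_j\le b}\tail(\tau-\nu_j)\ge\theta K.\label{eq:crowd}
\end{align}
Then every $C$-bit protocol and every action $i$ with $\nu_i>b$ satisfy
\[
P(\Pi=i)\le c_0^M\,\theta^{-1}(1+C/K)\,\omega_z(\nu_i+3),
\]
where $c_0\ge2$ is an absolute constant. If $y=\tau$, this holds for unrestricted rules with $C/K$ replaced by $0$.
\end{lemma}
\begin{proof}
If $b>\tau$, then $\omega_z(\nu_i+3)\ge2^{-M}$ and the claim is trivial. So let $b\le\tau$. Divide the means up to $b$ into bins $(m-1,m]$ with $m=b,b-1,\dots$. Since $\sum_me^{-(\tau-m)}<2$, \eqref{eq:rival} gives a bin with upper end $m$ and $n$ actions for which
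\[
n\,\omega_z(m)\ge\tfrac\theta2\,e^{-(\tau-m)}.
\]
Put $v=(z-m\one)_+$ and $w=v+(m-2)\one$. Then
\[
w_1=\tau-2\ge w_2=\dots=w_M,\qquad w\ge z-2\cdot\one .
\]
For $s\in\{1,2\}$ we have $\frac12\|v-s\one\|^2\le\frac12\|v\|^2-(\tau-m)+2M$. Also $\omega_z(m)\le e^{-\|v\|^2/2}$ by \eqref{eq:tail}. Hence
\begin{equation}\label{eq:dens}
n\,\Psi_m(w)\ge\tfrac\theta2\,(2\pi)^{-M/2}e^{-2M}.
\end{equation}
Let $f=\varphi_M(\cdot-\nu_i\one)$ be the density of $X_i$. Put $r=(w-\nu_i\one)_+$ and $\mathcal E=e^{-\|r\|^2/2}$. We split $P(\Pi=i)=\int pf$ over three regions.

\emph{Region 1: $\sum_lx_l\le\sum_lw_l$.} Since $\nu_i>m$, the ratio $f/\Psi_m$ is an increasing function of $\sum_lx_l$. Also $f(w)\le(2\pi)^{-M/2}\mathcal E$. By Lemma~\ref{lem:hide}(a) and \eqref{eq:dens}, this region contributes at most
\[
\frac{f(w)}{n\Psi_m(w)}\le\frac{2e^{2M}}{\theta}\,\mathcal E .
\]

\emph{Region 2: $\sum_lx_l>\sum_lw_l$ and $\max_lx_l>w_1$.} Consider first the part where $x_1>w_1$. There
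\[
\langle r,x-w\rangle=(r_1-r_2)(x_1-w_1)+r_2\sum_l(x_l-w_l)\ge0,
\]
so $\langle r,x-\nu_i\one\rangle\ge\|r\|^2$. This event has probability at most $\mathcal E$ under $f$. By symmetry among the coordinates, Region 2 contributes at most $M\mathcal E$.

\emph{Region 3: $\sum_lx_l>\sum_lw_l$ and $\max_lx_l\le w_1$.} If $y=\tau$, all coordinates of $w$ are equal and this region is empty. Otherwise, \eqref{eq:crowd} gives a bin with upper end $\tilde m\le b$ and $\tilde n$ actions such that $\tilde n\,\tail(\tau-\tilde m)\ge\frac12\theta Ke^{-(\tau-\tilde m)}$. The calculation leading to \eqref{eq:dens}, now in one dimension, gives
\[
\tilde n\,\psi_{\tilde m}(w_1)\ge\frac{\theta K}{2e^2\sqrt{2\pi}} .
\]
Each one-dimensional marginal of $f$ restricted to Region 3 vanishes above $w_1$. At $s\le w_1$ it is at most
\[
f_1(s)=\varphi(s-\nu_i)\,P\Big(\sum_{l\ge2}X_i^l>\sum_lw_l-s\Big).
\]
Since $\nu_i>\tilde m$, the ratio $f_1/\psi_{\tilde m}$ is increasing. Moreover,
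\[
f_1(w_1)=\varphi(w_1-\nu_i)\,\tail\big(\sqrt{M-1}\,(w_2-\nu_i)\big)\le\mathcal E/\sqrt{2\pi}.
\]
By Lemma~\ref{lem:hide}(b), Region 3 contributes at most
\[
\frac{f_1(w_1)}{\psi_{\tilde m}(w_1)}\sum_l\int u_l\,\psi_{\tilde m}\le\frac{2^{M+1}e^2(M+1)(C+1)}{\theta K}\,\mathcal E .
\]

Finally, $w\ge z-2\cdot\one$ and \eqref{eq:tail} give $\mathcal E\le(2\pi)^{M/2}\omega_z(\nu_i+3)$. Adding the three contributions proves the lemma. The limit on communication was used only in Region 3.
\end{proof}

\subsection{The Candidate Rules Supply a Certificate}
Fix $\delta\in(0,1/2]$ and put
\[
\beta=\frac{\delta}{16M},\qquad\eta=\sqrt{2\ln(1/\beta)}>1 .
\]
Write $\hat a=\hat a_K$. Let $g$ be the least mean for which $P(\mu_{\hat a}\le g)\ge\delta$. Then $P(\mu_{\hat a}<g)<\delta$.

\begin{lemma}\label{lem:rule}
There is a deterministic point $z=(\tau,y,\dots,y)$ with $y\le\tau$ and $\mu^*\le\tau+3\eta$ such that
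\begin{align}
&\sum_{j:\,\mu_j\le g}\omega_z(\mu_j+\eta)\ge\delta/4,\label{eq:A}\\
&\sum_{i}\omega_z(\mu_i-3\eta-u)\le2e^{-u^2/2}\quad\text{for all }u\ge2,\label{eq:B}\\
&y=\tau\quad\text{or}\quad\sum_{j:\,\mu_j\le g+5\eta}\tail(\tau-\eta-\mu_j)\ge\delta K/8.\label{eq:C}
\end{align}
\end{lemma}
\begin{proof}
Let $t^l(k)$ be the $k$th largest estimate of critic $l$, and let $T(k)=\E\,t^l(k)$. Inequality \eqref{eq:conc} applies to $t^l(k)$. We first construct $z$ and events $E_1,E_2$, each of probability at least $3\delta/8$, with these properties:
\begin{itemize}
\item[(i)] On $E_1$, $\mu_{\hat a}\le g$ and $X_{\hat a}\ge z-\eta\one$.
\item[(ii)] On $E_2$, no action has $X_i>z+2\eta\one$.
\item[(iii)] If $y<\tau$, then on $E_2$ every candidate has $X_i^1\ge\tau-\eta$ and $\min_{l\ge2}X_i^l\le y+\eta$.
\end{itemize}

\emph{Rank rule.} Let $\hat k=\max_lR^l(\hat a)$, and let $k_0$ be an integer median of $\hat k$ given $\mu_{\hat a}\le g$. Put $y=T(k_0)$ and $\tau=T(\min\{K,k_0\})$. Let $\Omega$ be the event that $|t^1(\min\{K,k_0\})-\tau|\le\eta$ and $|t^l(k_0)-y|\le\eta$ for all $l\ge2$. Set
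\[
E_1=\Omega\cap\{\mu_{\hat a}\le g,\ \hat k\le k_0\},\qquad E_2=\Omega\cap\{\hat k\ge k_0\}.
\]
Each has probability at least $\delta/2-2M\beta=3\delta/8$. Property (i) holds because $R^1(\hat a)\le\min\{K,k_0\}$ and $R^l(\hat a)\le k_0$ on $E_1$. An action violating (ii) would be a candidate with all ranks below $k_0$. If $y<\tau$, then $K<k_0$ and $\tau=T(K)$. This gives the first part of (iii), and a candidate violating the second part would again have all ranks below $k_0$.

\emph{Clipped rule.} Let $Y=\min_lX^l_{\hat a}$, and let $y$ be a median of $Y$ given $\mu_{\hat a}\le g$. Put $\tau=T(K)$ if $T(K)>y+\eta$, and $\tau=y$ otherwise. With $\Omega=\{|t^1(K)-T(K)|\le\eta\}$, set
\[
E_1=\Omega\cap\{\mu_{\hat a}\le g,\ Y\ge y\},\qquad E_2=\Omega\cap\{Y\le y\}.
\]
The probability bounds and (i) follow as before. Since $\tau+2\eta\ge T(K)+\eta$, an action violating (ii) would be a candidate with all estimates above $y$. If $y<\tau$, every candidate has $X_i^1\ge\tau-\eta>y$ on $\Omega$, so $Y\le y$ implies (iii).

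The rest of the proof is the same for both rules. Property (i) and a union bound give \eqref{eq:A}. With probability at least $1-M\beta$, all estimates of a fixed best action exceed $\mu^*-\eta$. This event meets $E_2$, so (ii) gives $\mu^*\le\tau+3\eta$.

For \eqref{eq:B}, let $V=\max_i\min_l(X_i^l-z_l)$. By (ii), $P(V\le2\eta)>\beta$, so \eqref{eq:conc} gives $\E V\le3\eta$. By \eqref{eq:conc} and independence across actions,
\[
1-e^{-u^2/2}\le P(V\le3\eta+u)\le\exp\Big(-\sum_i\omega_z(\mu_i-3\eta-u)\Big).
\]
Since $-\ln(1-s)\le2s$ for $0\le s\le1/2$, this proves \eqref{eq:B}.

For \eqref{eq:C}, suppose that $y<\tau$. Let $W_n=\max_{j\le n}\min_{l\ge2}\xi_j^l$. The candidate set depends only on $X^1$, so the corresponding maximum over the candidates has the law of $W_K$. By (i), $P(W_K\ge y-\eta-g)>\beta$, and hence $\E W_K\ge y-g-2\eta$.

Let $K'=\lceil K/2\rceil$. The variable $W_K$ is stochastically at most the maximum of two independent copies of $W_{K'}$, each with variance at most $1$. Therefore
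\[
\E W_{K'}\ge\E W_K-1\ge y-g-3\eta .
\]
Let $E_3$ be the event, determined by $X^1$, that at least $K'$ candidates have mean above $g+5\eta$. Condition on an $X^1$ in $E_3$. With probability at least $1-\beta$, one of these candidates has
\[
\min_{l\ge2}X_i^l>g+5\eta+\E W_{K'}-\eta\ge y+\eta .
\]
By (iii), $P(E_2\cap E_3)\le\beta$, so $P(E_2\setminus E_3)\ge\delta/4$. On $E_2\setminus E_3$, at least $K/2$ actions with mean at most $g+5\eta$ have $X_j^1\ge\tau-\eta$. Taking the expectation of their number proves \eqref{eq:C}.
\end{proof}

\subsection{Completion of the Proof}
Take $z$ from Lemma~\ref{lem:rule}, and put
\[
b=g+5\eta,\qquad\nu_i=b+\frac{\mu_i-b}{1+\lambda}.
\]
Each critic can apply or invert this affine map on its own estimates. Thus $\Pi$ with means $\mu$ and noise level $1+\lambda$ is equivalent to a protocol of the same length with means $\nu$ and noise level $1$.

If $\mu_j\le b$, then $\mu_j\le\nu_j\le b$. By \eqref{eq:A} and \eqref{eq:C}, Lemma~\ref{lem:cert} therefore applies to $\nu$ with the point $z-\eta\one$ and $\theta=\delta/8$. Let
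\[
u=\sqrt{2\ln\frac{16\,c_0^M(1+C/K)}{\delta^2}}\ge2,\qquad D(\delta)=5\eta+\frac2\lambda(4\eta+3+u).
\]
If $\mu_i>g+D(\delta)$, then $\nu_i>b$ and $\mu_i-\nu_i=\frac{\lambda}{1+\lambda}(\mu_i-b)\ge4\eta+3+u$. Hence
\[
\omega_{z-\eta\one}(\nu_i+3)=\omega_z(\nu_i+3+\eta)\le\omega_z(\mu_i-3\eta-u).
\]
Sum the bound of Lemma~\ref{lem:cert} over these actions and use \eqref{eq:B}:
\[
P_{1+\lambda}\big(\mu_\Pi>g+D(\delta)\big)\le\frac{8c_0^M(1+C/K)}{\delta}\cdot2e^{-u^2/2}=\delta .
\]
Since $D(\delta)\le c\lambda^{-1}\sqrt{M+\ln((1+C/K)/\delta)}$, the two probability bounds are proved.

Under any coupling of the two experiments, $P(\mu_\Pi-\mu_{\hat a}>D(\delta))\le2\delta$ for all $\delta\in(0,1/2]$. Integrating quantiles gives $\E[\mu_\Pi-\mu_{\hat a}]\le\int_0^1D(s/2)\,ds$, which proves \eqref{eq:oracle}.

It remains to treat $K=N$. For the rank rule, $k_0\le K$, so $y=\tau$. For the clipped rule, every action is a candidate, so (i) and (ii) hold with $\tau=y$, and (iii) is then vacuous. In both cases Lemma~\ref{lem:rule} holds with $y=\tau$. The last assertion of Lemma~\ref{lem:cert} now gives the result for unrestricted rules.\qed

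\section{Proofs of Theorems~\ref{thm:front} and~\ref{thm:corr}}\label{app:rest}
We keep $\sigma=1$ and the notation $\beta$, $\eta$, $t^l(k)$ and $T(k)$.

\begin{proof}[Proof of Theorem~\ref{thm:front}]
\emph{Part 1.} Apply Lemma~\ref{lem:rule}. If $y=\tau$, then \eqref{eq:A} gives $N\tail(\tau-\eta-g)^M\ge\delta/4$. Otherwise, \eqref{eq:C} gives $N\tail(\tau-6\eta-g)\ge\delta K/8$. In both cases, \eqref{eq:tail} yields $\tau-g\le\rho(K)+7\eta$. Since $\mu^*\le\tau+3\eta$,
\[
P\big(\mu^*-\mu_{\hat a_K}>\rho(K)+10\eta\big)\le\delta .
\]
Integrating quantiles proves part 1.

\emph{Part 2.} Give one action the mean $\Delta>0$, to be chosen, and all others the mean $0$. Put $\tau=\rho(C)-1$ and $\theta=\frac12(2\pi)^{-M/2}$. We may assume $\tau>0$, since the claim is otherwise trivial. By \eqref{eq:tail}, $\tail(\tau)\ge e^{-\rho(C)^2/2}/\sqrt{2\pi}$.

If $\rho(C)^2=2(\ln N)/M$, take $y=\tau$. Then $(N-1)\omega_z(0)\ge\theta$. Otherwise take $y=0$. Then $(N-1)\tail(\tau)\ge C/(2\sqrt{2\pi})\ge\theta C$, and again $(N-1)\omega_z(0)\ge\theta$. Lemma~\ref{lem:cert} applies with $b=0$ and $K=C$. It shows that the best action is selected with probability at most $c_1^M\tail(\tau-3-\Delta)$, for an absolute constant $c_1\ge2$.

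Choose $\Delta=\tau-3-\sqrt{2M\ln c_1+\ln\ln N}$. If this is not positive, the claim is trivial. Otherwise the success probability is at most $(\ln N)^{-1/2}$. Since $\Delta\le\sqrt{2\ln N}$, the regret is at least $\Delta-\sqrt2$.

\emph{Part 3.} Choose $t$ so that the numbers $p_i=\tail(t-\mu_i)$ sum to $K/2$. By convexity, $\sum_ip_i^M\ge(K/2)^M/N^{M-1}$. So some action exceeds $t$ under all critics, except with probability $\exp(-(K/2)^M/N^{M-1})$. By the Chernoff bound, each critic has at most $K$ estimates above $t$, except with probability $e^{-K/6}$. When all these events occur, some action has all ranks at most $K$ and all estimates above $t$. Every uncapped optimizer of \eqref{eq:rank} or \eqref{eq:clip} then lies in $\cM_K$, and $\hat a_K=\hat a_N$.

For the last assertion, use the rank rule with $K=\min\{N,\lfloor C/(M\lceil\log_2N\rceil)\rfloor\}$. It uses at most $C$ bits, and $\rho(K)\le\rho(C)+\sqrt{2\ln(2M\lceil\log_2N\rceil)}$. Parts 1 and 2 finish the proof.
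\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Let $\bar a$ maximize $\bar X_i$, with ties broken by index, and put $s=\E\max_i\bar X_i$. The residual vectors $X^l-\bar X$ are centered Gaussian, have coordinate variances at most $1$, and are independent of $\bar X$. They are therefore independent of $\bar a$.

Let $k_0$ be the largest $k$ with $T(k)\ge s-3\eta$. It exists because $T(1)\ge s$. By \eqref{eq:conc}, outside an event of probability at most $(3M+2)\beta\le\delta$, the following hold for all $l$:
\[
|\bar X_{\bar a}-s|\le\eta,\qquad X^l_{\bar a}\ge\bar X_{\bar a}-\eta,\qquad t^l(k_0)\ge s-4\eta,\qquad t^l(k_0+1)<s-2\eta\ \text{ if }k_0<N .
\]
Then $X^l_{\bar a}\ge s-2\eta$, and so $R^l(\bar a)\le k_0$, for every $l$. The clipped rule returns an action whose estimates are all at least $s-2\eta$. The rank rule returns an action whose ranks are all at most $k_0$, so its estimates are all at least $s-4\eta$. In both cases $\min_lX^l_{\hat a_N}\ge\bar X_{\bar a}-5\eta$, which is \eqref{eq:near}.

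Now use the same errors for both experiments. Write $a=\hat a_N$, $a'=\bar a_\lambda$ and $\bar\zeta=\bar X-\mu$. By the definition of $a'$ and then by \eqref{eq:near},
\[
\mu_{a'}-\mu_a\ge(1+\lambda)(\bar\zeta_a-\bar\zeta_{a'})\ge(1+\lambda)(\mu_{a'}-\mu_a-5\eta).
\]
Thus $\mu_{a'}-\mu_a\le10\eta/\lambda$ with probability at least $1-\delta$. Integrating quantiles gives the bound in expectation.
\end{proof}

\end{document}
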